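\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\begin{abstract}
In this paper, we determine what local control barrier functions imply about the probability that many subsystems of a network of continuous-space POMDPs are unsafe together. We assume independent local noises, linear gains, and that a linear recursion built from the $q$-th powers of the certificate constants stays at most one for some $q\in(0,1)$. We show that the probability of joint failure is at most $e^{-(1-\sqrt q)^2\C}$, where $\C$ is the least cost of covering the subsystems by balls in the gain graph. Some network with the same constants fails with probability at least $e^{-\C}$, and the factor $(1-\sqrt q)^2$ cannot be raised above $(1-q)^2$. The results hold on arbitrary directed graphs and extend to the number of unsafe subsystems. For connected symmetric networks with common constants satisfying a row-sum condition, and for horizons longer than the diameter but subexponential in it, the worst-case probability decays exponentially in the \emph{diameter} and no faster. For a published platoon of $1000$ vehicles, the reported certificates and independence give a failure bound below $10^{-942}$ in place of $0.1288$. This bound is optimal for those constants up to a factor of ten.
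\end{abstract}

\title[Joint Failure in Networks of POMDPs]{Joint Failure in Networks of Continuous-Space POMDPs with Independent Noises: Local Barrier Functions and Graph Coverings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Barrier functions bound the probability that a stochastic system reaches an unsafe set without discretizing its state set \cite{Kus,PJP}. For large networks, one searches for a local function for each subsystem and then composes the results, using max-type or sum-type conditions \cite{ALZ1,ALZ2}. Jahanshahi, Lavaei and Zamani \cite{JLZ} developed such a scheme for networks of partially-observed systems (continuous-space POMDPs), in which each subsystem has its own estimator and controller.

The unsafe set in \cite{JLZ} is a product $X_b=\prod_iX_{b_i}$, so the network fails when \emph{all} its subsystems are unsafe at the same time. For $N$ uncoupled subsystems with independent noises, this probability is exponentially small in $N$. In contrast, the bounds of \cite{JLZ,ALZ1,ALZ2} come from a single barrier inequality and do not decay when identical subsystems are added. Vector-valued certificates \cite{FCX} bound one component at a time. This raises a natural question: \emph{how much of the exponential decay survives the coupling, if one knows only the local certificates?}

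We answer it for independent noises and linear gains, under a small-gain condition with an exponent $q\in(0,1)$ (Assumption~\ref{A3}). A local certificate constrains only an expectation. It therefore allows a rare, large excursion of one subsystem that makes a whole neighborhood unsafe. Let $\C$ be the least cost, in logarithmic units of probability, of covering the network by such neighborhoods. We prove that the worst-case probability of joint failure at a given time lies between
\[
e^{-\C}\qquad\text{and}\qquad e^{-(1-\sqrt q)^2\C},
\]
with no further dependence on the size, the degrees or the time. The constant $(1-\sqrt q)^2$ is optimal within a factor of four for every $q$, and it tends to one as $q\to0$. The upper bound applies to both schemes of \cite{JLZ} and to sum-type certificates. It also bounds the tail of the number of unsafe subsystems. To the best of our knowledge, no two-sided estimate of this kind was known for coupled networks.

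The closest results that we know concern heavy tails. There, the order of a rare event is set by the fewest large jumps that cause it \cite{RBZ}, which leads to a covering problem for linear images of a regularly varying vector \cite{DFK}. Those results treat a fixed distribution as a threshold tends to infinity. Here the distributions are unknown and state dependent, an excursion can be amplified again at every step, and the bounds are not asymptotic. Our covering problem is a version of broadcast domination \cite{Erw,HL,FGPS}.

The proof assigns a random ancestry to every unsafe subsystem and explores it while inflating the balls already found. It uses three familiar ideas: size-biased lines of descent \cite{LPP}, a product bound for disjoint witnesses in the spirit of \cite{BK}, and geometric growth of radii as in online clustering \cite{CCFM}. We apply the results to the adaptive cruise control example of \cite{JLZ}.

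\section{Preliminaries and Problem Definition}
\subsection{Notation}
We write $\mathbb N=\{0,1,\dots\}$ and $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ is the infinity norm, $[x;y]$ is a stacked vector, and $\mathbf 1$ is an indicator. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\mathbb R_{\ge0}$. All sets and maps are Borel. For $q\in(0,1)$ we put
\[
\beta(q):=(1-\sqrt q)^2 .
\]

\subsection{Interconnected POMDPs}
Following \cite{JLZ}, subsystem $i\in[N]$, its estimator and its controller are given by
\begin{equation}\label{sys}
\begin{aligned}
x_i(k+1)&=f_i(x_i(k),\upsilon_i(k),w_i(k),\varsigma_{1i}(k)),&
y_{i}(k)&=h_{2i}(x_i(k),\varsigma_{2i}(k)),\\
\hat x_i(k+1)&=\hat f_i(\hat x_i(k),\upsilon_i(k),\hat w_i(k),y_{i}(k)),&
\upsilon_i(k)&=\eta_i(\hat x_i(k),\hat w_i(k)).
\end{aligned}
\end{equation}
Here $x_i,\hat x_i\in X_i$. The internal inputs $w_i,\hat w_i$ have blocks $w_{ij}=h_{ji}(x_j)$ and $\hat w_{ij}=h_{ji}(\hat x_j)$, $j\ne i$, where $h_{ji}\equiv0$ if $j$ does not feed $i$. We write $h_i$ for the stack of the $h_{ij}$. Each subsystem has an initial set $X_{a_i}$ and an unsafe set $X_{b_i}$.

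\begin{assumption}\label{A1}
The pairs $(\varsigma_{1i}(k),\varsigma_{2i}(k))$, $i\in[N]$, $k\in\mathbb N$, are mutually independent, and their laws do not depend on $k$. The initial states $x_i(0),\hat x_i(0)\in X_{a_i}$ are deterministic.
\end{assumption}

Independence across subsystems is not used in \cite{JLZ}. Remark~\ref{R:ind} shows that it is needed here. Let $\F_k$ be generated by the noises before time $k$. Given $\F_{k-1}$, the pairs $(x_i(k),\hat x_i(k))$, $i\in[N]$, are independent.

Fix a horizon $T\ge1$. The elements of $V:=[N]\times[T]$ are called \emph{nodes}, and the node $(i,k)$ is \emph{unsafe} if $x_i(k)\in X_{b_i}$. For $S\subseteq V$, let $n(S)$ be the number of unsafe nodes in $S$. Our problem is to bound the tail of $n(S)$ from local certificates. With $S_k:=[N]\times\{k\}$, the event $x(k)\in X_b=\prod_iX_{b_i}$ is the event $n(S_k)=N$.

\section{Local Control Barrier Functions}
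\subsection{Certificates without the estimation accuracy}
The next definition is \cite[Definition 3.1]{JLZ}, with the controller fixed and the unsafe level scaled to one.

\begin{definition}\label{D:lcbf}
A function $\B_i:X_i\times X_i\to\mathbb R_{\ge0}$ is a local control barrier function (LCBF) if there are $\gamma_i,\psi_i\ge0$, $\kappa_i\in(0,1)$, $\alpha_i\in\mathcal K_\infty$ and $\rho_i\in\mathcal K_\infty\cup\{0\}$ such that
\begin{itemize}
\item $\B_i(x,\hat x)\ge\alpha_i(\|[h_i(x);h_i(\hat x)]\|^2)$ on $X_i\times X_i$;
\item $\B_i\le\gamma_i$ on $X_{a_i}\times X_{a_i}$, and $\B_i\ge1$ on $X_{b_i}\times X_i$;
\item for all $x,\hat x,w,\hat w$, the successor $(x^+,\hat x^+)$ under \eqref{sys} satisfies
\[
\EE\,\B_i(x^+,\hat x^+)\le\max\{\kappa_i\B_i(x,\hat x),\ \rho_i(\|[w;\hat w]\|^2),\ \psi_i\}.
\]
\end{itemize}
\end{definition}

\begin{assumption}\label{A2}
The gains are linear: for $j\ne i$ there are $g_{ij}\ge0$ with
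\[
\rho_i(\|[h_{ji}(x);h_{ji}(\hat x)]\|^2)\le g_{ij}\B_j(x,\hat x)\quad\text{on }X_j\times X_j .
\]
\end{assumption}

One can take $g_{ij}=0$ if $j$ does not feed $i$, and otherwise any $g_{ij}$ with $\rho_i(\alpha_j^{-1}(s))\le g_{ij}s$. Put $g_{ii}:=\kappa_i$ and $G:=(g_{ij})$. A network with LCBFs satisfying Assumptions~\ref{A1} and~\ref{A2} is said to \emph{have data} $(G,\gamma,\psi)$. Since the norm is the infinity norm, $b_i(k):=\B_i(x_i(k),\hat x_i(k))$ then obeys
\begin{equation}\label{max}
b_i(0)\le\gamma_i,\qquad \EE[b_i(k)\mid\F_{k-1}]\le\max\{\psi_i,\ \max_jg_{ij}b_j(k-1)\}.
\end{equation}
We attach to these data the numbers
\begin{equation}\label{a}
a_{i,1}:=\max\{\psi_i,\ \max_jg_{ij}\gamma_j\},\qquad a_{i,k}:=\psi_i\quad(k\ge2).
\end{equation}
Our upper bound needs only the following weaker, sum-type property.

\begin{definition}\label{D:cert}
Let $G$ and $a=(a_v)_{v\in V}$ be nonnegative. A network is $(G,a)$-\emph{certified} if it satisfies Assumption~\ref{A1} and there are nonnegative functions $b_i(k)$ of $(x_i(k),\hat x_i(k))$ such that $b_i(k)\ge1$ whenever $(i,k)$ is unsafe, and
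\begin{equation}\label{sum}
\EE\,b_i(1)\le a_{i,1},\qquad \EE[b_i(k)\mid\F_{k-1}]\le a_{i,k}+\sum_jg_{ij}b_j(k-1)\quad(k\ge2).
\end{equation}
\end{definition}

A network with data $(G,\gamma,\psi)$ is $(G,a)$-certified with $a$ as in \eqref{a}.

\subsection{Certificates with the estimation accuracy}
The second scheme of \cite{JLZ} uses a barrier function $\hat\B_i(\hat x_i)$ for the estimator and a stochastic pseudo-simulation function $\phi_i(x_i,\hat x_i)$. After scaling, $\hat\B_i\ge1$ within distance $\epsilon$ of $X_{b_i}$, and $\phi_i\ge1$ when $\|x_i-\hat x_i\|\ge\epsilon$.

Suppose that Assumption~\ref{A1} holds and that, under the same controllers, the two families satisfy \eqref{max} with linear gains $G'$ and $G''$. Let $a'$ and $a''$ be the corresponding numbers \eqref{a}. If $x_i\in X_{b_i}$, at least one of $\hat\B_i$ and $\phi_i$ is at least one. Hence $b_i:=\hat\B_i+\phi_i$ shows that the network is $(G,a'+a'')$-certified, where $g_{ij}=\max\{g'_{ij},g''_{ij}\}$. This does not require all $N$ estimators to be accurate together.

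\section{Covering Cost of an Interconnection}
A \emph{path} is a sequence of nodes $P=((j_s,s),(j_{s+1},s+1),\dots,(j_k,k))$ with $1\le s\le k\le T$. Its \emph{weight} and \emph{cost} are
\[
\wt(P):=a_{j_s,s}\prod_{t=s}^{k-1}g_{j_{t+1}j_t},\qquad |P|:=\ln\frac1{\wt(P)} .
\]

\begin{definition}
A \emph{budget} is a map $c:V\to\mathbb R_{\ge0}$. It \emph{reaches} a node $u$ if there are a node $v$ and a path $P$ from $v$ to $u$ with $|P|\le c(v)$. For $S\subseteq V$ and $m\in[\,|S|\,]$, the \emph{covering cost} is
\[
\C(S,m):=\min\Big\{\sum_{v\in V}c(v):\ c\text{ reaches at least $m$ nodes of }S\Big\},
\]
with $\min\emptyset=\infty$. We write $\C(S):=\C(S,|S|)$.
\end{definition}

Thus $c(v)$ is the radius of a ball around $v$. It is paid once, however many nodes the ball contains. We now state the small-gain condition.

\begin{assumption}\label{A3}
There are $q\in(0,1)$ and $\bar z\in(0,1]$ such that the solution of
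\begin{equation}\label{z}
z_{i,1}=a_{i,1}^q,\qquad z_{i,k}=a_{i,k}^q+\sum_jg_{ij}^q\,z_{j,k-1}
\end{equation}
satisfies $z_u\le\bar z$ for all $u\in S$.
\end{assumption}

\begin{remark}
A sufficient local test, with $\bar z=1$, is that $a_{i,1}\le1$ and $a_{i,k}^q+\sum_jg_{ij}^q\le1$ for all $i$ and $k\ge2$.

For $q=1$, the number $z_u$ is the bound that \eqref{sum} and Markov's inequality give for the single node $u$. If it is below one on $S$, then Assumption~\ref{A3} holds for some $q<1$ by continuity. If it is at least one on all of $S$, the deterministic solution $b=z$ shows that \eqref{sum} cannot exclude certain failure.
\end{remark}

\section{Compositional Bounds on Joint Failure}
The next theorem is our main result.

\begin{theorem}\label{T:up}
Consider a $(G,a)$-certified network and a set $S\subseteq V$ satisfying Assumption~\ref{A3}. For every $m\in[\,|S|\,]$,
\begin{equation}\label{main}
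\PP\big[n(S)\ge m+\bar z\,(|S|-m)\big]\le e^{-\beta(q)\,\C(S,m)} .
\end{equation}
In particular, all nodes of $S$ are unsafe with probability at most $e^{-\beta(q)\C(S)}$.
\end{theorem}

All results of this section are proved in the Appendix. The following converse shows that the covering cost is the right quantity, even for the stronger max-type certificates.

\begin{theorem}\label{T:low}
Let $G,\gamma,\psi$ be nonnegative with $0<g_{ii}<1$, and let $a$ be given by \eqref{a}. For every $S\subseteq V$ and $m\in[\,|S|\,]$, some network with data $(G,\gamma,\psi)$ satisfies
\[
\PP[n(S)\ge m]\ge e^{-\C(S,m)} .
\]
\end{theorem}

Let $p^*(S)$ be the supremum of $\PP[n(S)=|S|]$ over all networks with given data. This is the best bound that can be deduced from those data. Under Assumption~\ref{A3}, the two theorems give
\begin{equation}\label{two}
(1-\sqrt q)^2\,\C(S)\ \le\ \ln\frac1{p^*(S)}\ \le\ \C(S).
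\end{equation}
The constant on the left vanishes quadratically as $q\to1$. This cannot be avoided.

\begin{proposition}\label{P:const}
For all $q\in(0,1)$ and $\varepsilon>0$, there are a network with data $(G,\gamma,\psi)$ and a set $S$ of nodes at a common time such that Assumption~\ref{A3} holds with this $q$ and
\[
\PP[n(S)=|S|]>e^{-((1-q)^2+\varepsilon)\,\C(S)} .
\]
\end{proposition}

The ratio of $(1-q)^2$ to $\beta(q)$ is $(1+\sqrt q)^2<4$.

\begin{remark}\label{R:ind}
Suppose that $0<a_{i,1}\le1$ for all $i$. In the construction for Theorem~\ref{T:low}, take $c(i,1)=\ln(1/a_{i,1})$ and give all subsystems the same noise. The LCBFs remain valid, and $x(1)\in X_b$ with probability $\min_ia_{i,1}$. So no composition rule that uses only the data, and not independence, can go below this number.
\end{remark}

\begin{remark}
We do not use the composition theorem \cite[Theorem 5.2]{JLZ}. Its proof bounds the expectation of a maximum by the maximum of the expectations, which is not valid in general. The same obstruction is discussed for switched systems in \cite{PC}.
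\end{remark}

\subsection{Networks with common constants}
Consider a directed graph on $[N]$ without loops and with in-degrees at most $\Delta$. Let $g_{ii}=\kappa$, let $g_{ij}=\rho$ for each edge $j\to i$, and let the other gains be zero. Let $\gamma_i=\gamma<1$ and $\psi_i=\psi>0$, and suppose that
\begin{equation}\label{hom}
0<\rho\le\kappa,\qquad \kappa+\Delta\rho+\psi<1 .
\end{equation}
Choose $q\in(0,1)$ with $\kappa^q+\Delta\rho^q+\psi^q\le1$, and put
\[
\bar a:=\max\{\psi,\kappa\gamma\},\qquad \bar z:=\max\Big\{\bar a^q,\ \frac{\psi^q}{1-\kappa^q-\Delta\rho^q}\Big\}.
\]
A \emph{ball of radius} $r\in\mathbb N$ is the set of vertices reachable from a given vertex along at most $r$ edges. For $s\in(0,1)$, define
\[
\mathcal R_s(m):=\min\sum_l\Big(\ln\frac1s+r_l\ln\frac1\rho\Big),
\]
where the minimum is over families of balls of radii $r_l\le T-1$ whose union has at least $m$ vertices. Let $p_T$ be the supremum of $\PP[x(k)\in X_b\text{ for some }0\le k\le T]$ over networks with these data.

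\begin{corollary}\label{C:diam}
Under \eqref{hom}, the following hold for every $m\in[N]$.
\begin{enumerate}
\item Every network with these data satisfies
\[
\PP\big[\max_{k\in[T]}n(S_k)\ge m+\bar z(N-m)\big]\le T e^{-\beta(q)\mathcal R_{\bar a}(m)} ,
\]
and some such network satisfies $\PP[n(S_T)\ge m]\ge e^{-\mathcal R_\psi(m)}$.
\item If the graph is symmetric and connected, with diameter $D<T$, then
\[
\psi\rho^{D}\ \le\ p_T\ \le\ T\max\{\bar a,\sqrt\rho\}^{\,\beta(q)(D+1)} .
\]
\end{enumerate}
\end{corollary}

Fix the constants, and let $D\to\infty$ with $D<T=e^{o(D)}$. Then $p_T=e^{-\Theta(N)}$ on a line, $p_T=e^{-\Theta(\sqrt N)}$ on a square grid, and only $p_T=N^{-\Theta(1)}$ on a complete binary tree.

If instead $\kappa$ and $\Delta$ are fixed and $\rho,\psi\to0$ with $\kappa\gamma\le\psi$, one can let $q\to0$. In this weak-coupling limit, part (1) gives
\[
\ln(1/p_T)=(1+o(1))\,\mathcal R_\psi(N)+O(\ln T),
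\]
uniformly over the graph, its size and the horizon.

\subsection{Chains}
For the topology of a platoon, the same method gives an explicit base.

\begin{proposition}\label{P:chain}
Consider a $(G,a)$-certified network whose only nonzero gains are $g_{ii}=\kappa<1$ and $g_{i,i-1}=\rho>0$. Suppose that $a_{i,1}\le\bar a$, and that $a_{i,k}\le\psi$ for $k\ge2$. Then, for every $k\in[T]$,
\[
\PP[x(k)\in X_b]\le\theta^N,\qquad\theta:=\max\Big\{\bar a,\ \frac{\rho+\psi}{1-\kappa}\Big\}.
\]
\end{proposition}

\section{Computation of the Covering Cost}
Assumption~\ref{A3} is checked by running \eqref{z}. The least cost $d(v,u)$ of a path from $v$ to $u$ is found by dynamic programming. Only the radii $\max\{0,d(v,u)\}$ matter, so $\C(S)$ is the value of a weighted set cover problem with at most $NT|S|$ sets.

The greedy algorithm \cite{Chv} returns a value $\hat\C$ with $\C(S)\le\hat\C\le(1+\ln|S|)\C(S)$. Hence $\hat\C/(1+\ln|S|)$ can be used in place of $\C(S)$ in Theorem~\ref{T:up}. On general directed graphs, some growing loss is unavoidable unless $\mathrm P=\mathrm{NP}$.

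\begin{proposition}\label{P:hard}
Given rational data and a set $S$, it is NP-hard to approximate $\ln(1/p^*(S))$ within any constant factor. This holds even if $T=2$ and Assumption~\ref{A3} holds with $q=1/4$.
\end{proposition}

The reduction is given in the Appendix.

\section{Case Study}
The adaptive cruise control example of \cite[Section 7]{JLZ} is a chain of $N=1000$ vehicles with horizon $T=10$. We take its LCBFs for the first scheme as given, and assume that the noises of different vehicles are independent. The reported functions are $\alpha_i(s)=10^{-5}s$ and $\rho_i(s)=2\cdot10^{-8}s$, and the resulting data are
\[
\kappa=0.95,\qquad\rho=0.002,\qquad\gamma=0.12,\qquad\psi=0.001 .
\]
The failure bound stated in \cite{JLZ} is $0.1288$.

Here $a_{i,1}=0.114$ and $(\rho+\psi)/(1-\kappa)=0.06$. Proposition~\ref{P:chain}, and Theorem~\ref{T:low} with $S=S_1$, give
\[
0.114^{N}\ \le\ p_T\ \le\ T\cdot0.114^{N}\qquad\text{for all $N$ and $T$.}
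\]
For $N=1000$ and $T=10$, the upper bound is below $10^{-942}$.

This number also shows how weak a product specification is. The fraction of unsafe vehicles is more informative. For $q=0.7$ one has
\[
\kappa^q+\rho^q<0.97764,\qquad\psi^q<0.00795,\qquad\bar a^q<0.22,
\]
so $\bar z<0.36$. Also $\beta(q)>0.0266$. A ball of radius $r$ has at most $r+1$ vehicles and $\rho<\bar a$, so $\mathcal R_{\bar a}(200)\ge200\ln(1/0.114)>434$. By Corollary~\ref{C:diam}, the probability that $488$ or more vehicles are unsafe together at some time within the horizon is below $10^{-4}$. With a common noise, the same certificates allow all $1000$ to be unsafe together with probability $0.114$.

\section{Conclusions}
For independent noises and linear gains, and under Assumption~\ref{A3}, we showed that the best joint failure exponent implied by local barrier functions is a covering cost of the gain graph, up to the factor $(1-\sqrt q)^2$. The lower bounds describe what the certificates imply; a particular plant may be much safer. The best constant lies between $(1-\sqrt q)^2$ and $(1-q)^2$, and we have not determined it. Nonlinear gains, and max-type data that violate Assumption~\ref{A3}, are not covered by the two-sided estimate.

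\section{Appendix}
We first construct the random ancestry of a $(G,a)$-certified network. Enlarge the probability space by independent uniform variables $\omega_v$, $v\in V$, independent of the noises. For $k\ge2$, put
\[
\mu_{i,k}:=a_{i,k}+\sum_jg_{ij}b_j(k-1).
\]
Using $\omega_{i,k}$, the node $(i,k)$ takes $(j,k-1)$ as its \emph{parent} with probability $g_{ij}b_j(k-1)/\mu_{i,k}$, and is a \emph{root} with probability $a_{i,k}/\mu_{i,k}$. Nodes with $k=1$ or $\mu_{i,k}=0$ are roots.

Following parents from a node $u$ leads to a root. The path from that root to $u$ is the \emph{lineage} of $u$. Each node has at most one parent, so lineages with different roots share no node. A path is \emph{active} if its last node is unsafe and the path is the lineage of that node.

\begin{lemma}\label{L:bk}
If $P_1,\dots,P_r$ start at distinct nodes, then
\[
\PP[P_1,\dots,P_r\text{ are all active}]\le\prod_l\wt(P_l).
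\]
\end{lemma}

\begin{proof}
If two of the paths share a node, the event is empty. Otherwise let $u_l$ be the last node of $P_l$, and write $b(u)=b_i(k)$ for $u=(i,k)$. Since $b\ge1$ at unsafe nodes, it suffices to prove that every node-disjoint family satisfies
\begin{equation}\label{prod}
\EE\prod_l b(u_l)\,\mathbf 1\{P_l\text{ is the lineage of }u_l\}\le\prod_l\wt(P_l).
\end{equation}

Let $\mathcal H_k$ be generated by $\F_k$ and the $\omega_{i,t}$ with $t\le k$. Given $\mathcal H_{k-1}$, the $2N$ variables $b_i(k)$ and $\omega_{i,k}$ are independent. By \eqref{sum},
\begin{align*}
\EE[b_i(k)\mathbf 1\{(i,k)\text{ has parent }(j,k-1)\}\mid\mathcal H_{k-1}]&\le g_{ij}b_j(k-1),\\
\EE[b_i(k)\mathbf 1\{(i,k)\text{ is a root}\}\mid\mathcal H_{k-1}]&\le a_{i,k}.
\end{align*}

We use induction on the latest time $k$ of the nodes $u_l$; the empty family is trivial. Condition on $\mathcal H_{k-1}$. The factors of paths ending before time $k$ are measurable, and so are all parent choices before time $k$. The paths ending at time $k$ end in distinct subsystems, so their conditional expectations multiply.

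By the two inequalities, a path consisting only of $(i,k)$ contributes at most $a_{i,k}$. A longer path ending in $(j,k-1),(i,k)$ contributes at most $g_{ij}$ times the factor of the same path without its last node. The shortened family is still node-disjoint, and the induction hypothesis gives \eqref{prod}.
\end{proof}

In particular, almost surely every active path has positive weight.

\begin{proof}\textbf{(Theorem \ref{T:up})}
Expanding \eqref{z} gives
\begin{equation}\label{zsum}
z_u=\sum_{P\text{ ends at }u}\wt(P)^q .
\end{equation}
Hence every path ending in $S$ has weight at most one and nonnegative cost. Put $\Lambda:=1/(1-\sqrt q)>1$.

\emph{Step 1: a deterministic search tree.}
For a sequence $\pi=(P_1,\dots,P_r)$ of paths of positive weight ending in $S$, define the budget
\[
c_\pi(v):=\Lambda\max\{|P_l|:\ P_l\text{ starts at }v\},\qquad\max\emptyset:=0 .
\]
Let $R_\pi$ be the set of nodes of $S$ that $c_\pi$ does not reach. Call $\pi$ \emph{complete} if $|S|-|R_\pi|\ge m$.

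The tree starts from the empty sequence. A complete sequence has no children. The children of an incomplete $\pi$ are the sequences $(\pi,P)$, where $P$ has positive weight and ends in $R_\pi$. Each such edge carries the coefficient $1/(\bar z|R_\pi|)$. Since $\Lambda|P|\ge|P|$, appending $P$ removes its last node from $R_\pi$. So the tree is finite.

Let $Y(\pi)$ be the product of the coefficients leading to $\pi$. By \eqref{zsum} and Assumption~\ref{A3}, every incomplete $\pi$ satisfies
\[
\sum_{P\text{ ends in }R_\pi}\frac{\wt(P)^q}{\bar z|R_\pi|}\le1 .
\]
Induction over the tree therefore gives
\begin{equation}\label{kraft}
\sum_{\pi\text{ complete}}Y(\pi)\prod_{P\in\pi}\wt(P)^q\le1 .
\end{equation}

\emph{Step 2: failure produces active sequences.}
Let $E$ be the event in \eqref{main}. Call $\pi$ active if all its paths are active. Suppose that $E$ occurs and that $\pi$ is active and incomplete. Put $t:=|S|-|R_\pi|<m$. Since $\bar z\le1$, the number of unsafe nodes in $R_\pi$ is at least
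\[
m-t+\bar z(|S|-m)\ \ge\ \bar z(|S|-t)\ =\ \bar z|R_\pi| .
\]
Almost surely, their lineages give distinct active children of $\pi$. The coefficients of these children sum to at least one. The empty sequence is active, so almost surely
\begin{equation}\label{wit}
\mathbf 1_E\le\sum_{\pi\text{ complete}}Y(\pi)\,\mathbf 1\{\pi\text{ is active}\}.
\end{equation}

\emph{Step 3: the probability of one sequence.}
Fix a complete $\pi$ in the tree. For each starting node that occurs in $\pi$, keep only the last path with that starting node. Let $L$ be the total cost of the kept paths. Lemma~\ref{L:bk} gives $\PP[\pi\text{ is active}]\le e^{-L}$.

Suppose that $l<l'$ and that $P_l$ and $P_{l'}$ start at the same node. The last node of $P_{l'}$ had not been reached when $P_{l'}$ was appended, so $|P_{l'}|>\Lambda|P_l|$. Summing a geometric series at each starting node gives
\[
\sum_{P\in\pi}|P|\le\frac{L}{1-1/\Lambda}=\frac L{\sqrt q}.
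\]
Moreover, the kept path is the most costly one at its starting node. Hence $\Lambda L=\sum_vc_\pi(v)\ge\C(S,m)$, because $\pi$ is complete. It follows that
\[
\PP[\pi\text{ is active}]\le e^{-\sqrt q\,L}\,e^{-(1-\sqrt q)L}\le\Big(\prod_{P\in\pi}\wt(P)^q\Big)e^{-(1-\sqrt q)^2\C(S,m)} .
\]
Taking expectations in \eqref{wit} and using \eqref{kraft} proves \eqref{main}. If $\C(S,m)=\infty$, there is no complete sequence, and \eqref{wit} gives $\PP[E]=0$.
\end{proof}

\begin{proof}\textbf{(Theorem \ref{T:low})}
Given a budget $c$, extended by zero beyond time $T$, we define a network $\Sigma_c$. The state $x_i=(\ell_i,t_i)\in\mathbb R_{\ge0}\times\mathbb N$ consists of a level and a clock. Put
\[
X_{a_i}=[0,\gamma_i]\times\{0\},\qquad X_{b_i}=[1,\infty)\times\mathbb N,\qquad h_{ji}(\ell,t)=\sqrt{g_{ij}\ell}.
\]
With independent noises $\varsigma_{1i}(k)$ uniform on $[0,1]$, let $t_i^+=t_i+1$ and
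\[
\ell_i^+=e^{c(i,t_i+1)}\,\mathbf 1\{\varsigma_{1i}\le e^{-c(i,t_i+1)}\}\,\max\{g_{ii}\ell_i,\ \|w_i\|^2,\ \psi_i\}.
\]
The external inputs and outputs are zero, $\hat f_i\equiv(0,0)$, and $x_i(0)=\hat x_i(0)=(\gamma_i,0)$.

The factor in front of the maximum has mean one. Hence $\B_i:=\max\{\ell_i,\hat\ell_i\}$ satisfies Definition~\ref{D:lcbf} and Assumption~\ref{A2}, with
\[
\kappa_i=g_{ii},\qquad\rho_i(s)=s,\qquad\alpha_i(s)=\frac s{1+\max_jg_{ji}} .
\]
So $\Sigma_c$ has data $(G,\gamma,\psi)$.

With probability $\exp(-\sum_vc(v))$, all the indicators equal one. On this event, $\ell_i(k)\ge e^{c(i,k)}a_{i,k}$ and $\ell_i(k)\ge g_{ij}\ell_j(k-1)$ for all $i,j$ and $k\in[T]$. The level at the end of a path $P$ starting at $v$ is therefore at least $e^{c(v)}\wt(P)$. So every node reached by $c$ is unsafe. Choose $c$ attaining $\C(S,m)$; if this cost is infinite, any $c$ will do.
\end{proof}

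\begin{proof}\textbf{(Proposition \ref{P:const})}
Fix an integer $r\ge1/(1-q)$. For large $s$, put
\[
\delta:=e^{-sq/(1-q)},\qquad M:=\lfloor e^{qs}/2\rfloor,\qquad K:=\lfloor1/(2r\delta)\rfloor .
\]
The network has three layers.
\begin{itemize}
\item There are $M$ \emph{sources} $j\in[M]$, each with $\psi_j=e^{-s}$.
\item Each source feeds one \emph{strong relay} with gain $1$ and $K$ \emph{weak relays} with gain $\delta$.
\item There is one \emph{target} for each $r$-element set $A\subseteq[M]$. It is fed, with gain $1$, by the strong relay of each $j\notin A$ and by the weak relays of each $j\in A$.
\end{itemize}
All self-gains are $1/2$. All $\gamma_i$, all other $\psi_i$ and all other gains are zero. Let $S$ consist of the targets at time $T=3$.

A path of positive weight ending in $S$ starts at a source at time $1$ and passes through one relay. From source $j$ to target $A$ there is one path of cost $s$ if $j\notin A$. There are $K$ paths of cost $s/(1-q)$ if $j\in A$. By \eqref{zsum}, $z_u\le Me^{-qs}+rK\delta\le1$ on $S$, so Assumption~\ref{A3} holds.

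Consider a budget of total size less than $s/(1-q)$. It can use no weak relay, and it gives $s$ or more to at most $r$ sources at time $1$. It therefore misses any target $A$ containing those sources. Thus $\C(S)\ge s/(1-q)$. Equality holds, since one source with this budget reaches all of $S$.

Now take $\Sigma_c$ with $c=s$ at the sources at time $1$, $c=\ln(1/\delta)$ at the weak relays at time $2$, and $c=0$ elsewhere. If the indicators of some source and of one of its weak relays equal one, then all targets are unsafe at time $3$. These events are independent for different sources, so
\[
\PP[n(S)=|S|]\ge1-\big(1-e^{-s}(1-(1-\delta)^K)\big)^M .
\]
As $s\to\infty$, we have $1-(1-\delta)^K\to1-e^{-1/(2r)}>0$. The right-hand side is therefore $e^{-(1-q)s+O(1)}=e^{-(1-q)^2\C(S)+O(1)}$. Since $\C(S)\to\infty$, the claim follows.
\end{proof}

\begin{proof}\textbf{(Corollary \ref{C:diam})}
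We have $a_{i,1}=\bar a$, $\bar z\le1$ and $\psi^q+(\kappa^q+\Delta\rho^q)\bar z\le\bar z$. By induction on $k$, Assumption~\ref{A3} holds on all of $V$.

Suppose that the budget at $v=(j,t)$ reaches some nodes of $S_k$. Let $r\le T-1$ be the largest graph distance from $j$ to their subsystems. A path to the farthest one has weight at most $\bar a\rho^r$, so $c(v)\ge\ln(1/\bar a)+r\ln(1/\rho)$. Thus $\C(S_k,m)\ge\mathcal R_{\bar a}(m)$.

Conversely, let $i$ be at distance $d\le r\le T-1$ from $j$. There is a path from $(j,T-r)$ to $(i,T)$ of weight at least $\psi\rho^d\kappa^{r-d}\ge\psi\rho^r$. Thus $\C(S_T,m)\le\mathcal R_\psi(m)$. Part (1) follows from Theorems~\ref{T:up} and~\ref{T:low} and a union bound over $k$.

For part (2), take $m=N$. There is no failure at time $0$, because $\gamma<1$. One ball of radius $D$ covers the graph, which gives the lower bound. For the upper bound, we count as in \cite{Erw}. A ball of radius $r$ contains at most $2r+1$ of the $D+1$ vertices of a shortest path of length $D$. Also,
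\[
\ln\frac1{\bar a}+r\ln\frac1\rho\ \ge\ (2r+1)\ln\frac1{\max\{\bar a,\sqrt\rho\}} .
\]
Summing over the balls of a cover gives $\mathcal R_{\bar a}(N)\ge(D+1)\ln(1/\max\{\bar a,\sqrt\rho\})$.
\end{proof}

\begin{proof}\textbf{(Proposition \ref{P:chain})}
Suppose that $x(k)\in X_b$. Almost surely, the lineage of $(N,k)$ visits exactly the subsystems in some interval $\{j,\dots,N\}$. If $j>1$, continue with the lineage of $(j-1,k)$, and so on. This yields active paths ending at time $k$ whose intervals partition $[N]$.

Let $\sigma_n$ be the sum of $\prod_l\wt(P_l)$ over all families of paths of positive weight that end at time $k$ and whose intervals partition $[n]$. Put $\sigma_0=1$. By Lemma~\ref{L:bk}, $\PP[x(k)\in X_b]\le\sigma_N$.

Define polynomials by $F_1(y)=\bar a$ and $F_t(y)=\psi+(\kappa+\rho y)F_{t-1}(y)$. Let $\varphi_h$ be the coefficient of $y^h$ in $F_k$. The total weight of the paths that end at $(n,k)$ and change subsystem exactly $h$ times is at most $\varphi_h$. Hence
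\[
\sigma_n\le\sum_{h=0}^{n-1}\varphi_h\,\sigma_{n-h-1}.
\]
Since $\bar a\le\theta$ and $\psi+\kappa\theta+\rho\le\theta$, induction on $t$ gives $F_t(1/\theta)\le\theta$. Induction on $n$ then gives $\sigma_n\le\theta^{n-1}F_k(1/\theta)\le\theta^n$.
\end{proof}

\begin{proof}\textbf{(Proposition \ref{P:hard})}
It is NP-hard to approximate the minimum size $\tau$ of a set cover within any constant factor \cite{RS}. Take an instance with $M\ge2$ sets. Create one subsystem with $\psi=M^{-4}$ for each set, and one with $\psi=0$ for each element. Put gain $1$ from each set to each of its elements, self-gains $1/2$, and $\gamma=0$.

Let $S$ consist of the element subsystems at time $2$. For $q=1/4$, we have $z_u\le M\cdot M^{-1}=1$ on $S$. Moreover, $\C(S)=4\tau\ln M$ and $\beta(1/4)=1/4$. By \eqref{two},
\[
\tau\ln M\le\ln\frac1{p^*(S)}\le4\tau\ln M .
\]
A constant-factor approximation of $\ln(1/p^*(S))$ would therefore give one of $\tau$.
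\end{proof}

\end{document}
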